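# Nearly Real Matrices for Sparse Signal Reconstruction from Noisy Phases

Claude

*Autonomous unpublished manuscript*

Abstract—**We ask which sensing matrix best protects phase-only measurements from noise. A real unit-norm $K$-sparse signal in dimension $N$, with $K\ge2$, is observed through $M\ge CK\log N$ phases. Gaussian noise of known level $\nu\le1$ is added before the phase is taken, and Gaussian noise of known level $\sigma\le1$ after it. Over all non-adaptive random matrices with at most the mean energy of a standard complex normal matrix, the smallest error attainable with probability $0.9$ for each signal has order $\sigma K/M+\sqrt{\sigma\nu K/M}+\nu\sqrt{K\log(eN/K)/M}$. A polynomial-time decoder attains it, using a matrix that is nearly real when $\nu\ll\sigma$ and $M\gg K$. Under phase noise alone the error thus decays as $1/M$, whereas the customary complex normal matrix cannot beat $1/\sqrt{M\log M}$. For small bounded adversarial phase noise and no additive noise, a linear program recovers all $K$-sparse signals at once with an error that is optimal up to a logarithm.**

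## I. Introduction

Phase-only compressive sensing (CS), proposed by Boufounos [1], acquires a real sparse signal through a complex matrix and records only the argument of each output. For matrices with i.i.d. standard complex normal entries, the noiseless problem is now well understood. The direction of a fixed sparse signal can be recovered exactly [2], the same holds for all sparse signals simultaneously [3], and the phase transition of the linearized decoder is known [4].

This paper asks whether that matrix is the right one when the phases are noisy. The question comes from a remark in [1]: a real matrix turns the model into 1-bit CS. The two models are therefore the endpoints of the family
$$\mathbf A_\eta=\mathbf G+i\eta\mathbf H,\qquad 0\le\eta\le1,\tag{1}$$
where $\mathbf G,\mathbf H$ are independent real standard normal matrices. We find that an intermediate $\eta$ can be far better than either endpoint.

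Consider $K$-sparse signals, $M\ge CK\log N$ measurements and Gaussian phase noise of level $\sigma\le1$. At $\eta=0$ the error is at least of order $K/M$, even without noise [6]. At $\eta=1$ we show that it is at least of order $\sigma\sqrt{K/(M\log M)}$. With $\eta$ of order $K/M$, and a block of sparse real rows to locate the support, the error for a fixed signal is of order $\sigma K/M$. No matrix does better. When additive noise is also present, we determine the optimal error up to constants under an energy constraint. It contains a cross term, the geometric mean of the two noise levels.

The closest earlier work is that of Chen, Ng and Scarlett [5]. For $\eta=1$ and phase errors bounded by a small $\tau$, they prove an $O(\tau)$ error bound and a lower bound matching it up to logarithms. Our results agree with this when $M$ is of order $K\log(eN/K)$, and show what further measurements buy. For exactly sparse signals, and up to logarithms, the error falls to $\tau\sqrt{K/M}$ with their matrix and to $\tau K/M$ with a nearly real one. Quantized phases are studied in [8]. We know of no earlier use of the imbalance in (1) against phase noise.

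Section II collects notation and known results. Section III treats Gaussian noise, Section IV treats bounded noise, and Section V discusses the scope of the results. Each theorem is stated after the argument that proves it.

## II. Background

### A. Linear, 1-bit and Phase-Only Compressive Sensing

Let $2\le K\le N$ and $M\ge K$, and put $\ell=\log(eN/K)$. The set of unit-norm $K$-sparse vectors in $\mathbb R^N$ is $\mathcal S_K$. The rows of $\mathbf A\in\mathbb C^{M\times N}$ are $\mathbf a_m$, and $\langle\mathbf a,\mathbf x\rangle=\sum_ja_jx_j$. A standard complex normal variable has independent $\mathcal N(0,1)$ real and imaginary parts. The principal argument is $\angle$, with $\angle0=0$. Unmarked norms are Euclidean or operator norms, and $c,C$ are positive absolute constants that may change from line to line.

With linear measurements in Gaussian noise of level $\nu$, no matrix with entries of unit average energy has root mean square error below order $\nu\sqrt{K\log(N/K)/M}$ [9]. With sign measurements, counting the cells of a hyperplane arrangement gives the lower bound of order $K/M$ [6]. Noise before the sign adds a term of order $\sqrt{\nu K/M}$; see [7] for logistic noise and Gaussian rows in dimension $K$.

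Reconstruction in [1] rotates each row by its measured phase $y_m$. Without noise, the signal is orthogonal to every vector
$$\mathbf b_m=\Im\{e^{-iy_m}\mathbf a_m\}.\tag{2}$$
Both of our decoders use these vectors.

### B. Standard Tools

For nonzero vectors,
$$\Big\|\frac{\mathbf u}{\|\mathbf u\|}-\frac{\mathbf v}{\|\mathbf v\|}\Big\|\le\frac{2\|\mathbf u-\mathbf v\|}{\|\mathbf v\|}.\tag{3}$$
In particular, $|e^{i\angle z'}-e^{i\angle z}|\le2|z'-z|/|z|$, which also holds for $z'=0$.

The Hellinger distance $\|\sqrt p-\sqrt q\|_{L^2}$ dominates total variation and does not increase under data processing. Its square is subadditive over products and is at most the Kullback–Leibler divergence. These facts, and the methods of Assouad and Fano, are in [10]. We also use the following three results.

*Sign patterns* [11, Sec. 6.2]. A list of $L\ge d$ polynomials of degree at most two on $\mathbb R^d$ takes at most $(CL/d)^d$ sign patterns in $\{-,0,+\}^L$.

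*Packings* [12, Lemma 10.12]. For $d<n$, an $n$-element set has at least $(n/(4d))^{d/2}$ subsets of size $d$ with pairwise intersections smaller than $d/2$.

*Gaussian matrices* [13, Lemma 2.1], [14, Ch. 9]. The set $\mathcal U=\{\mathbf u:\|\mathbf u\|_1\le4\sqrt K,\ \|\mathbf u\|\le3\}$ has squared Gaussian width $O(K\ell)$. Let $0<\kappa<1$, and let $\mathbf G$ be standard normal with $n\ge C\kappa^{-2}(K\ell+t)$ rows. With probability at least $1-e^{-t}$, every $\mathbf u\in\mathcal U$ satisfies
$$\|\mathbf G\mathbf u\|\le\sqrt n\,(\|\mathbf u\|+\kappa),\qquad\|\mathbf G\mathbf u\|_1\ge n\big(\tfrac34\|\mathbf u\|-\kappa\big).\tag{4}$$

## III. Phase-Only Compressive Sensing with Gaussian Noise

### A. Noisy Signal Acquisition

The measurements of $\mathbf x\in\mathcal S_K$ are
$$y_m=\angle\big(\langle\mathbf a_m,\mathbf x\rangle+\nu w_m\big)+\sigma\xi_m\pmod{2\pi}.\tag{5}$$
Here the $w_m$ are standard complex normal, the $\xi_m$ are real standard normal, and all are independent. The levels $\sigma,\nu\in[0,1]$ are known.

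A *scheme* consists of a possibly random matrix $\mathbf A$, independent of the signal and noise, and a possibly randomized decoder $\widehat{\mathbf x}(\mathbf A,\mathbf y)$. Scaling $\mathbf A$ up would suppress the additive noise, so we require
$$E\|\mathbf A\|_F^2\le2MN.\tag{6}$$
A scheme has *accuracy* $\epsilon$ if $\Pr\{\|\widehat{\mathbf x}-\mathbf x\|\le\epsilon\}\ge0.9$ for each $\mathbf x\in\mathcal S_K$. We will show that, for $M\ge CK\log N$, the best accuracy has the order of
$$\epsilon_*=\frac{\sigma K}{M}+\sqrt{\frac{\sigma\nu K}{M}}+\nu\sqrt{\frac{K\ell}{M}}.\tag{7}$$

The following picture is only a guide to the proofs. For a row $\mathbf g+i\eta\mathbf h$, the phase stays near $0$ or $\pi$ except on the slab $|\langle\mathbf g,\mathbf x\rangle|\lesssim\eta$, across which it turns by almost $\pi$. So about $\eta M$ rows respond to a small change of the signal, each with gain $1/\eta$. This suggests the error $(\sigma\eta+\nu)\sqrt{K/(\eta M)}$, provided that $\eta M\gtrsim K$. Minimizing over $\eta$ gives (7), apart from the logarithm.

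### B. Limits on Accuracy

*1) Phase noise.* Let $\sigma>0$. We write the noise as a dithered quantization error [15], [16], and then count cells as in [6].

A coordinate of a uniform point on the two-dimensional sphere is uniform on $[-1,1]$. Hence $\sigma\xi_m$ is distributed as a uniform variable on $[-r_m,r_m]$, where $r_m/\sigma$ is the length of a standard normal vector in $\mathbb R^3$. In particular, $E\,r_m^{-1}\le1/\sigma$. Put $z_m=\langle\mathbf a_m,\mathbf x\rangle+\nu w_m$, and round $\angle z_m$ to a grid of spacing $2r_m$ with an independent uniform shift. The rounding error is uniform on $[-r_m,r_m]$ whatever $z_m$ is. This procedure therefore generates (5).

Condition on the matrix, the $w_m$, the grids and the decoder's randomness. Row $m$ has at most $\pi/r_m+1$ rounding thresholds $\phi$ in $(-\pi,\pi]$. The signs of $\Re z_m$ and $\Im z_m$ give the quadrant of $z_m$. The signs of $\Im\{e^{-i\phi}z_m\}$ then place $\angle z_m$ among the thresholds. Thus $\mathbf y$ is determined by the signs of $L$ affine functions of $\mathbf x$, where
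$$2M\le L\le\sum_m(\pi/r_m+3).$$
By Markov's inequality, $L\le14M/\sigma$ with probability at least $1/2$.

Let $\mathbf x$ be uniform on the unit sphere of $K$ fixed coordinates, and put $d=K-1$. Stereographic projection turns these signs into signs of quadratic polynomials on $\mathbb R^d$. The decoder therefore has at most $(CL/d)^d$ outputs. Each is within $\epsilon$ of at most a fraction $(C\epsilon)^d$ of the sphere. The success probability is at most $\frac12+(CM\epsilon/(\sigma d))^d$, so accuracy $\epsilon$ requires
$$\epsilon\ge c\,\sigma K/M.\tag{8}$$
Taking $r_m=\tau\le1$ proves the bound $c\tau K/M$ for phase noise uniform on $[-\tau,\tau]$.

*2) A rotated hypercube.* Let $D(z,z')$ be the Hellinger distance between the laws of one measurement (5) when its noiseless value is $z$ and when it is $z'$. Then
$$D(z,z')\le\frac{|z-z'|}{\nu},\qquad D(z,ze^{s+i\phi})\le|s|+\frac{|\phi|}{\sigma}\quad(z\ne0).\tag{9}$$
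The first bound follows from the divergence between two shifted Gaussians. So does the term $|\phi|/\sigma$, since rotating $z$ shifts the measurement by $\phi$. Finally, scaling $z$ by $e^s$ is equivalent to scaling $w_m$ by $e^{-s}$, at a squared Hellinger cost of at most $2-2/\cosh s\le s^2$.

Restrict attention to the $K$ columns of least expected energy. Let $\mathbf O$ be a uniformly random orthogonal matrix on these coordinates, and reveal it to the decoder. For $0<\beta\le K^{-1/2}$ and $\alpha=\sin(\beta/2)$, set
$$\mathbf x_{\boldsymbol\omega}=\mathbf O\Big(\sqrt{1-d\alpha^2}\,\mathbf e_K+\alpha\sum_{j=1}^d\omega_j\mathbf e_j\Big),$$
with $\boldsymbol\omega$ uniform on $\{\pm1\}^d$. Two such signals $\mathbf x,\mathbf x'$ that differ in one sign form a uniformly random pair at angle $\beta$. Suppose that
$$E\sum_mD^2\big(\langle\mathbf a_m,\mathbf x\rangle,\langle\mathbf a_m,\mathbf x'\rangle\big)\le\tfrac1{25}.\tag{10}$$

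Their observations are then within $1/5$ in total variation. Hence the sign of $\langle\widehat{\mathbf x},\mathbf O\mathbf e_j\rangle$ differs from $\omega_j$ with probability at least $0.4$. With probability at least $0.2$, a quarter or more of the signs are wrong, and then the error is at least $\alpha\sqrt d/2$. Thus (10) forces $\epsilon\ge c\beta\sqrt K$.

*3) The cross term.* Let $\nu>0$. Generate the pair as $\mathbf x(t),\mathbf x(t+\beta)$, with $t$ uniform on a uniformly random great circle. For a fixed row and circle, $z(t)=\langle\mathbf a_m,\mathbf x(t)\rangle$ traces a centered ellipse. Let $R_m^2$ be the sum of its squared semiaxes. We may assume $R_m>0$. Then $|z'|\le R_m$ and, after a shift of $t$, $|z(t)|\ge R_m|\cos t|/\sqrt2$.

The phase has derivative $\theta'=\Im\{\bar zz'\}/|z|^2$, whose numerator is constant. Either $\theta'=0$ wherever $z\neq0$, or the phase is monotone and winds once. In both cases *the average of $|\theta'|$ is at most one, whatever the row*.

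By (9), the law of the measurement traces a Lipschitz curve in Hellinger distance. For $\sigma>0$, its speed is almost everywhere at most
$$V=\min\Big\{\frac{R_m}\nu,\ \frac{|\theta'|}\sigma+\frac{R_m}{|z|}\Big\},\qquad V^2\le\frac{2R_m|\theta'|}{\sigma\nu}+2R_m^2\min\{\nu^{-2},|z|^{-2}\}.$$
Use $\sin u\ge2u/\pi$ on $[0,\pi/2]$ and $\int_0^\infty\min\{a,b/u^2\}\,du=2\sqrt{ab}$. They show that the last minimum has average at most $2\sqrt2/(\nu R_m)$. Since $\sigma\le1$, the average of $V^2$ is at most
$$\min\{8R_m/(\sigma\nu),\ R_m^2/\nu^2\}.$$
For $\sigma=0$ we use only the second entry.

By (6) and the choice of columns, $E\sum R_m^2\le4M$, and so $E\sum R_m\le2M$. Cauchy–Schwarz along the arc bounds the left side of (10) by
$$\beta^2M\min\Big\{\frac{16}{\sigma\nu},\frac4{\nu^2}\Big\}\le\frac{20\beta^2M}{\nu(\sigma+\nu)}.$$
Taking $\beta^2=\nu(\sigma+\nu)/(500M)$ gives
$$\epsilon\ge c\sqrt{\nu(\sigma+\nu)K/M}.\tag{11}$$

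*4) The unknown support.* We adapt the linear bound of [9] to the sphere, assuming $\nu>0$ and $M\ge K\log N$. If $N/K$ is bounded by a constant, (11) already gives the last term of (7).

Otherwise, take a packing by $d$-subsets of the coordinates $2,\dots,N$. Its normalized indicators are $Q\ge16$ unit vectors $\mathbf v$ at mutual distances greater than one, with $cK\ell\le\log Q\le K\log N$. Apply a common uniformly random signed permutation of these coordinates, and reveal it. Consider the signals
$$\sqrt{1-s^2}\,\mathbf e_1+s\mathbf v,\qquad s^2=\frac{\nu^2\log Q}{8M}\le1.$$
Even for noisy linear measurements, the mutual information with the index of $\mathbf v$ is at most
$$\frac{s^2E\|\mathbf A\mathbf v\|^2}{2\nu^2}\le\frac{2Ms^2}{\nu^2}=\frac{\log Q}4.$$
By Fano's inequality, the index is misidentified with probability at least $1/2$. Hence $\epsilon\ge s/2$. Together with (8) and (11), this proves the following.

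**Theorem 3.1:** *Let $\sigma,\nu\in[0,1]$ and $M\ge K\log N$. If a scheme satisfying (6) has accuracy $\epsilon$, then $\epsilon\ge c\,\epsilon_*$.*

The customary matrix obeys a stronger bound. Let $\sigma>0$. By (9) and $D^2\le2$,
$$D^2(z,z')\le C\min\{1,|z'/z-1|^2/\sigma^2\}.$$
For a standard complex normal row and a pair at angle $\beta$, we have $z'/z=\cos\beta+Z\sin\beta$. Here $Z$ is a ratio of independent standard complex normals, so $\Pr\{|Z|>t\}=1/(1+t^2)$. Integrating this tail gives
$$E\,D^2\le C(\beta/\sigma)^2\log(e\sigma/\beta),\qquad\beta\le\sigma.$$
Thus (10) holds with $\beta=c\sigma/\sqrt{M\log(eM)}$.

If complex signals are allowed, take $\mathbf O$ uniformly unitary and estimate $\omega_j$ by the sign of $\Re\{(\mathbf O^H\widehat{\mathbf x})_j\}$. Any row that is nonzero on the chosen coordinates then has a uniform direction after rotation. So $z'/z$ has the same law as above. The other rows contribute nothing.

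**Theorem 3.2:** *Let $\sigma,\nu\in[0,1]$ and $M\ge K$. If $\mathbf A$ has i.i.d. standard complex normal entries, accuracy $\epsilon$ requires*
$$\epsilon\ge c\,\sigma\sqrt{\frac{K}{M\log(eM)}}.$$
*The same bound holds for every matrix if accuracy is required for all complex unit-norm $K$-sparse signals.*

### C. Reconstruction

We now attain (7) for $M\ge CK\log N$. The first $\lfloor M/2\rfloor$ rows have independent entries $\sqrt K\,s_{mj}$, where $s_{mj}=\pm1$ with probability $1/(2K)$ each and $s_{mj}=0$ otherwise. The remaining rows are $\mathbf g_m+i\eta\mathbf h_m$, as in (1), with
$$\eta=\min\big\{1,\max\{C_0K/M,\ \nu/\sigma\}\big\}.\tag{12}$$
We set $\eta=1$ if $\sigma=0$. This matrix satisfies (6), and $\eta\ge\nu$.

The analysis uses a small absolute constant $\kappa$, on which the constants in Steps 1–3 do not depend. We fix $\kappa$ first, then $C_0$, and last the constant in $M\ge CK\log N$. In particular, $\eta\ge C_0K/M$.

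*1) Locating the support.* We use a voting rule, in the spirit of [17]. Put $f(t)=E\cos\angle(t+\nu w)$ for real $t$. This function is nondecreasing, and
$$f(t)=-f(-t)\ge c\min\{1,t/\nu\},\qquad t>0.\tag{13}$$
This is immediate for $\nu=0$. For $\nu>0$, rescale to $\nu=1$. Then $f(0)=0$, and $f'(t)=E\{(\Im w)^2/|t+w|^3\}$ is positive and bounded below on $[0,1]$.

Let $U_j=\sum_ms_{mj}\cos y_m$, summed over the first block, and let $q=\lfloor M/2\rfloor/K$. The variance of $U_j$ is at most $q$, and its mean is
$$\mu_j=\tfrac12qe^{-\sigma^2/2}E\big\{f(W+\sqrt Kx_j)-f(W-\sqrt Kx_j)\big\},$$
where $W$ is the contribution of the other coordinates to a measurement. Off the support, $\mu_j=0$. On the support, $\Pr\{W=0\}\ge(1-1/K)^{K-1}\ge1/e$. Monotonicity and (13) then give
$$|\mu_j|\ge cq\min\{1,\sqrt K|x_j|/\nu\}.$$

Set $\mathcal T=\{j:|U_j|\ge t_0\}$, where $t_0=C_1\sqrt{q\ell}$ and $C_1$ is a large constant. There are three kinds of coordinates.

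- A coordinate off the support enters $\mathcal T$ with probability at most $K/(100N)$, by Bernstein's inequality.
- A support coordinate with $\sqrt K|x_j|\ge\nu$ has $|\mu_j|\ge cq\ge2t_0$. It is missed with probability at most $2e^{-cq}\le1/(100K)$, since $q\ge C\log N$.
- For any other support coordinate, $|\mu_j|\le2t_0$ implies $x_j^2\le C\nu^2\ell/(Kq)$. If instead $|\mu_j|>2t_0$, Chebyshev's inequality gives $x_j^2\Pr\{j\notin\mathcal T\}\le4qx_j^2/\mu_j^2\le C\nu^2/(Kq)$.

By Markov's inequality, with probability at least $0.97$,
$$|\mathcal T|\le2K,\qquad\vartheta:=\|\mathbf x-\mathbf x_{\mathcal T}\|\le C\nu\sqrt{K\ell/M}\le\kappa\eta,\tag{14}$$
where $\mathbf x_{\mathcal T}$ keeps the coordinates in $\mathcal T$. We condition on such a $\mathcal T$, which is nonempty.

*2) A coarse estimate.* We combine averaging [18] with margin-based localization [19], in the rejection-sampling form of [20]. Suppose that $\mathbf p$ is a unit vector supported on $\mathcal T$, with $\|\mathbf x-\mathbf p\|\le2s$ and $\eta\le s\le1$. Take $M'$ unused rows of the second block, and *accept* each independently with probability
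$$\exp\big(-\tfrac12(s^{-2}-1)\langle\mathbf g_m,\mathbf p\rangle^2\big).\tag{15}$$
The overall acceptance probability is $s$. Given acceptance, $\mathbf g=\boldsymbol\Lambda\mathbf g'$, where $\mathbf g'$ is standard normal and $\boldsymbol\Lambda=\mathbf I-(1-s)\mathbf p\mathbf p^T$. Note that $s\le\|\boldsymbol\Lambda\mathbf x\|\le3s$. Compute
$$\bar{\mathbf g}=\frac1{sM'}\sum_{m\text{ accepted}}(\mathbf g'_m)_{\mathcal T}\cos y_m,\qquad\mathbf p^+=\frac{\boldsymbol\Lambda^{-1}\bar{\mathbf g}}{\|\boldsymbol\Lambda^{-1}\bar{\mathbf g}\|}.$$

For an accepted row, write $(\langle\mathbf a,\mathbf x\rangle+\nu w)/\|\boldsymbol\Lambda\mathbf x\|=X+iY$. The variables $X,Y$ are independent centered normals, with $1\le EX^2\le2$ and $EY^2\le2$. Conditioning $\mathbf g'$ on $X$ gives
$$E\bar{\mathbf g}=\lambda\frac{\boldsymbol\Lambda\mathbf x_{\mathcal T}}{\|\boldsymbol\Lambda\mathbf x\|},\qquad\lambda=\frac{e^{-\sigma^2/2}}{EX^2}\,E\frac{X^2}{\sqrt{X^2+Y^2}}\ge c.$$
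The deviation $\mathbf e=\bar{\mathbf g}-E\bar{\mathbf g}$ satisfies $E\|\mathbf e\|^2\le2K/(sM')$.

Suppose that $\|\mathbf e\|\le\kappa$. The vector
$$s\boldsymbol\Lambda^{-1}\mathbf e=\langle\mathbf e,\mathbf p\rangle\mathbf p+s(\mathbf e-\langle\mathbf e,\mathbf p\rangle\mathbf p)$$
is within $3\kappa s$ of $\langle\mathbf e,\mathbf p\rangle\mathbf x$. Consequently, $\lambda^{-1}\|\boldsymbol\Lambda\mathbf x\|\boldsymbol\Lambda^{-1}\bar{\mathbf g}$ is within $C\kappa s+\vartheta$ of $(1+\alpha)\mathbf x$, for some $|\alpha|\le C\kappa$. By (3) and (14),
$$\|\mathbf p^+-\mathbf x\|\le C\kappa s\le s.$$

Start from any unit vector supported on $\mathcal T$. Repeat this update at the scales $s_j=\min\{1,2^j\eta\}$, for $j=\lceil\log_2(1/\eta)\rceil,\dots,0$. The first scale is $1$ and $s_j\le2s_{j-1}$, so each success supplies the hypothesis of the next update. At scale $s_j$, use
$$M'=\lceil600\kappa^{-2}(3/2)^jK/s_j\rceil$$
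rows. The failure probabilities sum to at most $\sum_j(2/3)^j/300\le0.01$. Since $s_j\ge2^{j-1}\eta$, the total number of rows is at most $C\kappa^{-2}K/\eta\le M/4$. We end with a vector $\mathbf p$, on which we condition, such that
$$\|\mathbf p-\mathbf x\|\le C\kappa\eta.\tag{16}$$

*3) One linear system.* Apply (15) with $s=\eta$ to the remaining rows, of which there are at least $M/4$. With probability at least $0.99$, the number accepted is $n\ge\eta M/8$. Given $n$, the accepted rows are i.i.d.

For an accepted row, $\zeta=\langle\mathbf a,\mathbf p\rangle/\eta$ is standard complex normal. It is independent of the components of $\mathbf g,\mathbf h$ orthogonal to $\mathbf p$, which remain standard normal. Let $\mathbf P$ project onto the vectors supported on $\mathcal T$ and orthogonal to $\mathbf p$. Put $\mathbf v_m=-\sin(\angle\zeta_m)\mathbf P\mathbf g_m$. With $\mathbf b_m$ from (2), solve
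$$\sum_{m\text{ accepted}}\mathbf v_m\langle\mathbf b_m,\mathbf p+\mathbf u\rangle=\mathbf 0,\qquad\mathbf u=\mathbf P\mathbf u,\tag{17}$$
and output $\widehat{\mathbf x}=(\mathbf p+\mathbf u)/\|\mathbf p+\mathbf u\|$.

We first show that $\boldsymbol\Gamma=\frac1n\sum\mathbf v_m(\mathbf P\mathbf b_m)^T$ has a bounded inverse on the range of $\mathbf P$. Let $\rho=\langle\mathbf x,\mathbf p\rangle\ge1/2$, and note that $\mathbf b=-\mathbf g\sin y+\eta\mathbf h\cos y$. Compare $y$ with
$$y^0=\angle(\eta\rho\zeta+\nu w)+\sigma\xi.$$
The pair $(\zeta,y^0)$ is independent of $(\mathbf P\mathbf g,\mathbf P\mathbf h)$. With $y^0$ in place of $y$, the mean of $\boldsymbol\Gamma$ would therefore be $\lambda'\mathbf P$. By rotation invariance, (13) and $\nu\le\eta$,
$$\lambda'=E\{\sin(\angle\zeta)\sin y^0\}=\tfrac12e^{-\sigma^2/2}Ef(\eta\rho|\zeta|)\ge c.$$
By (3), independence and (16),
$$E|e^{iy}-e^{iy^0}|^2\le4\,E|\langle\mathbf a,\mathbf x-\rho\mathbf p\rangle|\;E|\eta\rho\zeta+\nu w|^{-1}\le C\kappa.$$
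Cauchy–Schwarz now gives $\|E\boldsymbol\Gamma-\lambda'\mathbf P\|\le C\sqrt\kappa$.

For unit vectors $\mathbf u_1,\mathbf u_2$ in the range of $\mathbf P$, the product $\langle\mathbf v,\mathbf u_1\rangle\langle\mathbf b,\mathbf u_2\rangle$ is dominated by $|\langle\mathbf g,\mathbf u_1\rangle\langle\mathbf a,\mathbf u_2\rangle|$. It is thus subexponential with an absolute constant. Apply Bernstein's inequality on two $1/4$-nets of size at most $9^{2K}$. Since $n\ge C_0K/8$, we get $\|\boldsymbol\Gamma-E\boldsymbol\Gamma\|\le\kappa$ with probability at least $0.99$. For small $\kappa$, it follows that $\|\boldsymbol\Gamma^{-1}\|\le C$.

Next consider the residual $\mathbf r=\frac1n\sum\mathbf v_m\langle\mathbf b_m,\mathbf x_{\mathcal T}\rangle$. Since $\mathbf x_{\mathcal T}=\rho\mathbf p+\mathbf P\mathbf x$, equation (17) gives $\mathbf r=\boldsymbol\Gamma(\mathbf P\mathbf x-\rho\mathbf u)$. Therefore
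$$\|\widehat{\mathbf x}-\mathbf x\|\le2\|\rho(\mathbf p+\mathbf u)-\mathbf x\|\le C\|\mathbf r\|+2\vartheta.\tag{18}$$

Given the row, the error in the measured phase is symmetric, so $\langle\mathbf b,\mathbf x\rangle$ has conditional mean zero. Also,
$$|\langle\mathbf b,\mathbf x\rangle|\le\sigma|\xi|\,|\langle\mathbf a,\mathbf x\rangle|+\nu|w|,$$
because $\langle\mathbf a,\mathbf x\rangle+\nu w$ becomes real when multiplied by $e^{-i(y-\sigma\xi)}$. By (16), the $L^4$ norm of $\langle\mathbf a,\mathbf x\rangle$ is at most $C\eta$. The $L^4$ norm of $\langle\mathbf b,\mathbf x-\mathbf x_{\mathcal T}\rangle$ is at most $C\vartheta$. Hence
$$\|E\mathbf r\|\le C\vartheta,\qquad E\|\mathbf r-E\mathbf r\|^2\le CK(\sigma\eta+\nu+\vartheta)^2/n.$$
Outside a further event of probability $0.01$, (18) yields
$$\|\widehat{\mathbf x}-\mathbf x\|\le C\Big(\sigma\sqrt\eta+\frac{\nu}{\sqrt\eta}\Big)\sqrt{\frac KM}+C\vartheta.$$

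If $\nu\ge\sigma$, then $\eta=1$ and the bracket is at most $2\nu$. Otherwise, (12) bounds it by $\sigma\sqrt{C_0K/M}+2\sqrt{\sigma\nu}$. With (14), the error is at most $C\epsilon_*$ in both cases. The failure probabilities total at most $0.07$.

**Theorem 3.3:** *Let $\sigma,\nu\in[0,1]$ and $M\ge CK\log N$. The scheme above satisfies (6), runs in polynomial time and has accuracy $C\epsilon_*$. By Theorem 3.1, it is optimal up to an absolute constant.*

All rows are drawn before any measurement is made. Only the decoder's choice among them depends on the data.

## IV. Bounded Phase Noise

The gain persists against an adversary, and uniformly in the signal. Let $\mathbf A=\mathbf A_\eta$, and suppose that
$$y_m=\angle\langle\mathbf a_m,\mathbf x\rangle+e_m,\qquad|e_m|\le\tau,\tag{19}$$
where the errors may depend on $\mathbf A$ and $\mathbf x$. We widen the phase constraints of the convex program in [1] from rays to wedges, which gives the linear program
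$$\begin{aligned}\widehat{\mathbf x}\in\arg\min_{\mathbf x'}\ &\|\mathbf x'\|_1\\ \text{s.t. }&\Phi(\mathbf x'):=\Re\{(e^{i\mathbf y})^H\mathbf A\mathbf x'\}=1,\\&|\langle\mathbf b_m,\mathbf x'\rangle|\le\tan\tau\;\Re\{e^{-iy_m}\langle\mathbf a_m,\mathbf x'\rangle\}\quad\text{for all }m.\end{aligned}\tag{20}$$
Put $k=K\log(eNM/K^2)$ and $\kappa=10^{-3}$. Assume that $\tau\le\kappa$ and $C_2k/M\le\eta\le1$, for a large constant $C_2$. Set $r=\sqrt{C_2k/(\eta M)}\le1$.

### A. Sensitive Measurements

Take a net of $\mathcal S_K$ of radius $\gamma=\frac14\kappa\eta r\sqrt{k/M}$. Since $\gamma\ge c(K/M)^{3/2}$, its size can be at most $\binom NK(3/\gamma)^K\le e^{Ck}$. Here $C$ does not depend on $C_2$. For each net point $\mathbf p$, let
$$I=\{m:\ |\langle\mathbf g_m,\mathbf p\rangle|\le\kappa\eta r,\ \ r\le\langle\mathbf h_m,\mathbf p\rangle\le2r\},\qquad n=|I|.$$
A row lies in $I$ with probability at least $c\eta r^2$. By Chernoff's bound, $n\ge cC_2k\ge k$ except with probability $e^{-cC_2k}$.

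Given $I$, the submatrices $\mathbf G_I,\mathbf H_I$ act on $\mathbf p^\perp$ as standard normal matrices. For large $C_2$, a union bound gives the following with probability at least $1-e^{-k}$:

- Inequalities (4) hold for $\mathbf G$ and $\mathbf H$ on $\mathcal U$.
- For every net point, $n\ge k$ and (4) holds for $\mathbf G_I$ and $\mathbf H_I$ on $\mathcal U\cap\mathbf p^\perp$.

The rest of the argument is deterministic. Fix $\mathbf x\in\mathcal S_K$ and a net point $\mathbf p$ within $\gamma$ of it. Unit $2K$-sparse vectors lie in $\mathcal U$, so
$$\|\mathbf A(\mathbf x-\mathbf p)\|\le4\sqrt M\gamma\le\kappa\eta r\sqrt n.$$
For $m\in I$, the number $\langle\mathbf a_m,\mathbf p\rangle$ has modulus in $[\eta r,3\eta r]$ and phase within $\kappa$ of $\pi/2$. Using (3) and (19), we obtain
$$\|\mathbf A_I\mathbf x\|\le4\eta r\sqrt n,\qquad\Big(\sum_{m\in I}|e^{iy_m}-i|^2\Big)^{1/2}\le4\kappa\sqrt n.\tag{21}$$

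### B. Reconstruction Error

We have $\Phi(\mathbf x)\ge\cos\tau\,\|\mathbf G\mathbf x\|_1\ge M/2$, so $\mathbf x/\Phi(\mathbf x)$ is feasible for (20). Put $\mathbf x'=\Phi(\mathbf x)\widehat{\mathbf x}$ and $t=\|\mathbf x'-\mathbf x\|$, and assume $t>0$. Minimality gives $\|\mathbf x'\|_1\le\|\mathbf x\|_1$, and hence $\|\mathbf x'-\mathbf x\|_1\le2\sqrt Kt$.

Write $\mathbf x'-\mathbf x=\alpha\mathbf x+\mathbf u$ with $\mathbf u\perp\mathbf p$. Then $|\alpha|\le2t$ and $\mathbf u/t\in\mathcal U$. Since $\Phi(\mathbf u)=-\alpha\Phi(\mathbf x)$,
$$|\alpha|M/2\le\|\mathbf A\mathbf u\|_1\le2M(\|\mathbf u\|+\kappa t).$$
Combined with $t\le|\alpha|+\|\mathbf u\|$, this shows that $\|\mathbf u\|\ge t/6$. Also, $\|\mathbf A_I\mathbf u\|\le7t\sqrt n$ by (4).

We now bound one sum from both sides. Since $|\langle\mathbf b_m+\mathbf g_m,\mathbf u\rangle|\le|e^{iy_m}-i|\,|\langle\mathbf a_m,\mathbf u\rangle|$, inequalities (4) and (21) give
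$$\sum_{m\in I}|\langle\mathbf b_m,\mathbf u\rangle|\ge\|\mathbf G_I\mathbf u\|_1-28\kappa nt\ge nt\big(\tfrac18-29\kappa\big).$$
The wedge constraints give $|\langle\mathbf b_m,\mathbf x'\rangle|\le\tau|\langle\mathbf a_m,\mathbf x'\rangle|$, and likewise for $\mathbf x$. As $\mathbf u=\mathbf x'-(1+\alpha)\mathbf x$,
$$\sum_{m\in I}|\langle\mathbf b_m,\mathbf u\rangle|\le\tau\sqrt n\big(\|\mathbf A_I\mathbf u\|+2|1+\alpha|\,\|\mathbf A_I\mathbf x\|\big)\le n(23\kappa t+8\tau\eta r).$$
Thus $t\le110\,\tau\eta r$, and (3) completes the proof.

**Theorem 4.1:** *Let $k=K\log(eNM/K^2)$, $M\ge K$, $C_2k/M\le\eta\le1$ and $0\le\tau\le10^{-3}$. With probability at least $1-e^{-k}$ over $\mathbf A_\eta$, for all $\mathbf x\in\mathcal S_K$ and all measurements (19), every solution of (20) satisfies*
$$\Big\|\frac{\widehat{\mathbf x}}{\|\widehat{\mathbf x}\|}-\mathbf x\Big\|\le C\tau\sqrt{\frac{\eta k}{M}}.$$

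The admissible range of $\eta$ is nonempty once $M\ge CK\ell$. At its lower end the error is $C\tau k/M$. By the version of (8) for uniform noise, every matrix and decoder has worst-case error at least $c\tau K/M$. The gap is the factor $\log(eNM/K^2)$.

At $\eta=1$ the error is $C\tau\sqrt{k/M}$. For exactly sparse signals, this improves the $O(\tau)$ bound of [5] with the same matrix and the same order of required measurements. It is also best possible for that matrix, up to logarithms. Indeed, Gaussian phase noise with $\sigma=c\tau/\sqrt{\log(eM)}$ satisfies (19) with probability $0.99$, and Theorem 3.2 applies to it.

## V. Discussion and Conclusion

Along a great circle of real signals, the phase of any measurement turns at most once. The choice of matrix decides where that turn is spent. A standard complex normal row typically spreads it over the circle, while a nearly real row concentrates it on short arcs where it stands out from the noise. The mean phase difference in the angle embedding of [1] does not register this distinction. By monotonicity of the phase and rotation invariance, its expectation equals the angle between the signals for every $\eta>0$.

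The $1/M$ rate belongs to the setting chosen in [1], a real signal and a complex matrix. Real matrices cannot go below order $K/M$, however small $\sigma$ is. For complex signals, Theorem 3.2 excludes the $1/M$ rate for every matrix. Additive noise limits the gain gradually, and (12) gives the design rule: the ratio of imaginary to real parts should be $\nu/\sigma$, kept between order $K/M$ and one.

Theorem 3.3 is a guarantee for each fixed signal, and uses known noise levels. Theorem 4.1 is uniform, but excludes additive noise and leaves a logarithmic gap. Both assume exact sparsity, unlike the guarantees of [5]. We have not optimized the constants or run experiments. Whether some matrix attains the uniform error $O(\tau K/M)$ for all $M\ge CK\log N$ remains open.
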